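\documentclass[times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nmix}{\mathcal{N}_{\mathrm{mix}}}
\newcommand{\Nind}{\mathcal{N}_{\mathrm{ind}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Manifold Dimension Estimation under Unknown Noise\\ via Invariant Curvature}
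\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for manifold dimension estimators usually require the noise to be small, its law to be known, or the manifold to satisfy an extra condition. We prove that the dimension of every closed manifold is identifiable under noise of any size that is a linear mixture of independent sources. The number, directions and laws of the sources may all be unknown. This holds even though the manifold itself is not identifiable. The reason is that the quadratic part of the local graph function, at the point exposed by almost any direction, is determined by the law of the noisy data. For fixed regularity and noise level, the minimax sample size under sub-exponential sources is of order $p+\log(1/\delta)$, where $p$ is the ambient dimension and $\delta$ the error probability. For independent noise coordinates with variances at most $\sigma^2$ and otherwise arbitrary laws, a polynomial-time estimator succeeds with $O(\sigma^4p)$ observations in high dimension. This is optimal even for known Gaussian noise.
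\end{abstract}

\end{frontmatter}

\section{Introduction}

Nonlinear dimensionality reduction rests on the \emph{manifold hypothesis}, under which observations in $\R^p$ are perturbed versions of points on a manifold $M$ of much lower dimension $d$. Since most procedures take $d$ as an input, it has to be estimated first. Noise makes this a problem of identification as well as estimation. The observed law is typically $p$-dimensional, and one has to decide which part of its spread belongs to $M$.

Classical estimators, such as \textbf{Local PCA} \cite{fo}, \textbf{MLE} \cite{lb} and \textbf{TwoNN} \cite{facco}, treat small neighborhoods as flat, and \textbf{CA-PCA} \cite{go} corrects the first of these for curvature. Bi and Lafaye de Micheaux \cite{bl} go further and use curvature as the signal. Their estimators \textbf{QE} and \textbf{TLS} look for the index at which a local principal coordinate becomes a quadratic function of the preceding ones, and assign the remainder to noise. In their experiments it matters little whether the noise is Gaussian, uniform or Laplace. Their theory concerns one neighborhood, under an approximate model with Gaussian noise and population principal directions. Their work raises a basic question. \emph{Is curvature always enough to separate dimension from noise of unknown law and size, and how many observations does this take?}

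Existing theory answers this only in part. Minimax bounds without noise are given in \cite{krw}. Analyses of local PCA \cite{lmr,lon} and of density Hessians \cite{cly} assume small noise. The recent consistency theorem of \cite{choi} allows any Gaussian noise level, but averages a growing number of repeated measurements of each point. For large noise of known Gaussian law, the manifold can be estimated by deconvolution \cite{genovese}. It can also be estimated through its support function when all of its points are uniformly exposed \cite{filn}.

The closest results are those of Gassiat, Le Corff and Leh\'ericy \cite{gll} and of Capitao-Miniconi, Gassiat and Leh\'ericy \cite{cgl}. They recover the law and support of the signal when the noise consists of two independent blocks of coordinates with arbitrary laws. The blocks must be known, the signal must satisfy an analytic dependence condition, and the rates concern a fixed ambient dimension. Some condition on the signal is unavoidable on this route. We show that two connected closed curves of different shapes, each with Bernoulli noise in one coordinate, can produce the same data distribution. A result for all manifolds must therefore find $d$ without finding $M$.

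We establish the following.

\begin{itemize}
\item \textbf{Identifiability for every closed manifold.} Under any finite linear mixture of independent sources, the observed law determines $d$. No bound on the size or moments of the noise, and no genericity of $M$, is required. In fact the law determines the quadratic form that \textbf{QE} is designed to fit, in almost every exposing direction.

\item \textbf{Optimal sample size.} The difference between dimensions is visible in a two-dimensional projection, by a margin independent of $p$ and of the number of sources. For sub-exponential sources, order $p+\log(1/\delta)$ observations are therefore sufficient, and we show that they are necessary. For independent noise coordinates with finite variance, a polynomial-time estimator attains the optimal high-dimensional order $\sigma^4p$. The noise vector may be $\sigma\sqrt p$ times longer than the radius of $M$.

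\item \textbf{Sharpness of the assumptions.} Dimension ceases to be identifiable if we allow boundaries, two-dimensional sources, or general rotation-invariant noise.
\end{itemize}

The constants in our upper bounds come from a compactness argument and are not explicit. The results settle what is statistically possible, and we do not propose the estimators as practical replacements for \textbf{QE} and \textbf{TLS}.

Section~2 describes the geometric invariant, and Section~3 constructs the estimators and states their properties. Section~4 gives lower bounds and counterexamples, and Section~5 concludes. All proofs are in Appendix~B.

\section{Manifold Geometry}

A \emph{closed manifold} is a compact embedded $C^2$ submanifold of $\R^p$ without boundary, of dimension $d\ge1$. It need not be connected. Table~\ref{tab:notation} collects the notation.

\subsection{Local Graph Representation and Support Function}

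For a compactly supported probability measure $\mu$, define its \emph{support function}
\[
h_\mu(\bth)=\max_{\y\in\supp\mu}\bth^\top\y .
\]
This function is convex, so it has a Hessian $\nabla^2h_\mu(\bth)$ in the sense of Alexandrov at almost every $\bth$. At such $\bth$ the maximizer $\y_0$ is unique.

Suppose that $\supp\mu=M$ is a closed manifold, and let $T=T_{\y_0}M$, regarded as a linear subspace. Near $\y_0$, the points of $M$ are $\y_0+\bm u+\bm g(\bm u)$ with $\bm u\in T$, where the local graph function $\bm g$ takes values in $T^\perp$. The vector $\bth$ is normal to $T$, and
\[
-\bth^\top\bm g(\bm u)=\bm u^\top Q_{\bth}\bm u+o(\|\bm u\|^2)
\]
for a symmetric operator $Q_{\bth}$ on $T$. Quadratic forms of this kind are the regression targets in \cite{bl}. The following classical relation is proved in the appendix for completeness.

\begin{proposition}[The Hessian inverts the local quadratic form]\label{prop:hessian}
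If $\supp\mu$ is a closed $d$-manifold, then for almost every $\bth$ the operator $Q_{\bth}$ is invertible and
\[
\nabla^2h_\mu(\bth)=(2Q_{\bth})^{-1}\Pi_T .
\]
In particular, the Hessian has rank $d$. For a compact $C^2$ $d$-manifold with boundary, its rank is $d-1$ or $d$ almost everywhere.
\end{proposition}

Thus a closed manifold always has the curvature we need, even if large parts of it are flat.

\subsection{Signal and Noise Models}

We observe independent copies $\x_1,\dots,\x_n$ of
\[
\x=\y+\eps,\qquad \y\sim\mu,\quad \eps\sim\nu,\quad \y\text{ and }\eps\text{ independent}.
\]
We call $\nu$ a \emph{source noise} if $\eps=A\bm\xi$ for some finite $m$, some $p\times m$ matrix $A$, and independent real random variables $\xi_1,\dots,\xi_m$. None of these is known, and $m$ may exceed $p$. Examples include Gaussian noise with any covariance, noise with independent coordinates in any basis, and independent sums of these.

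Finite-sample statements need quantitative classes. Fix $0<\tau\le1$, $\sigma\ge1$, and a function $\psi:(0,\infty)\to(0,1]$.
\begin{itemize}
\item $\M_d(\tau,\psi)$ contains the laws $\mu$ whose support is a closed $d$-manifold $M$ in the closed unit ball, with reach at least $\tau$, such that $\mu(B(\y,r))\ge\psi(r)$ for all $\y\in M$ and $r>0$.
\item $\Nmix(\sigma)$ contains the source noises with $\|A\|_{\rm op}\le\sigma$, $\E\xi_k=0$ and $\E e^{|\xi_k|}\le3$. The number of sources is unrestricted.
\item $\Nind(\sigma)$ contains all laws with independent centered coordinates of variance at most $\sigma^2$.
\end{itemize}
Reach at least $\tau$ means that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. The condition involving $\psi$ follows from the usual lower bound on the sampling density. Both noise classes contain $N(0,\sigma^2I_p)$.

\subsection{Capturing Curvature through Noise}

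The main structural fact holds for arbitrary compactly supported signals.

\begin{proposition}[The Hessian is invariant under source noise]\label{prop:invariant}
Let $\mu,\tilde\mu$ be compactly supported probability measures and let $\nu,\tilde\nu$ be source noises. If $\mu*\nu=\tilde\mu*\tilde\nu$, then $\nabla^2h_\mu=\nabla^2h_{\tilde\mu}$ almost everywhere.
\end{proposition}

For bounded sources this follows from the Titchmarsh--Lions theorem of supports \cite[Theorem~4.3.3]{hormander}. Each source adds a segment to the convex hull, and the support function of a segment is piecewise linear. That argument is unavailable for unbounded noise. It also gives no control as the number of sources grows, since sums of many segments can approximate a ball.

We work instead with complex zeros of Laplace transforms. Sources can change these zeros only along hyperplanes. We show that even infinitely many such changes contribute nothing but jumps to the gradient of the support function.

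To obtain bounds uniform in $p$, we restrict attention to a well-chosen plane.

\begin{proposition}[Two directions distinguish the dimensions]\label{prop:witness}
Let $\mu\in\M_d(\tau,\psi)$ and $\tilde\mu\in\M_{\tilde d}(\tau,\psi)$ with $d<\tilde d$. There are vectors with $\|\bth\|\le2$ and $\|\w\|=1$ such that $f(\rho)=h_\mu(\bth+\rho\w)$ is affine on $I=[-\tau/12,\tau/12]$, whereas $\tilde f(\rho)=h_{\tilde\mu}(\bth+\rho\w)$ satisfies
\begin{equation}\label{eq:second}
\tilde f(\rho+s)+\tilde f(\rho-s)-2\tilde f(\rho)\ge\frac{\tau s^2}{12},
\qquad \rho\in I,\quad 0<s\le\tfrac12 .
\end{equation}
\end{proposition}

\section{Design of New Estimators}

Write $\varphi_P$ for the characteristic function of a law $P$, and $\hat\varphi$ for the empirical characteristic function. Both estimators use only frequencies of norm at most $r_\sigma=1/(8\sigma)$. They take the bounds $\tau,\psi,\sigma$ as inputs.

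\subsection{Minimum Distance: MD}

As in \cite{bl}, each candidate dimension receives a goodness-of-fit score. The minimum distance estimator (\textbf{MD}) is
\[
\hat d=\operatorname*{arg\,min}_{1\le j<p}\ 
\inf_{\mu\in\M_j(\tau,\psi),\ \nu\in\Nmix(\sigma)}\ 
\sup_{\|\bt\|\le r_\sigma}\big|\hat\varphi(\bt)-\varphi_{\mu*\nu}(\bt)\big| .
\]
An infimum over an empty class is $+\infty$, and ties go to the smallest index.

\subsection{Mixed Cumulants in PCA Coordinates: MC}

For independent noise coordinates we use the generating function of the mixed cumulants,
\[
\Psi_P(\bt)=\log\varphi_P(\bt)-\sum_{j=1}^p\log\varphi_P(t_j\e_j).
\]
The noise cancels from it, as in the two-block identity of \cite{gll}: for $\nu\in\Nind(\sigma)$, we have $\Psi_{\mu*\nu}=\Psi_\mu$ on $\|\bt\|\le r_\sigma$.

The mixed cumulant estimator (\textbf{MC}) evaluates this function on subspaces of bounded dimension. These are built from PCA with the diagonal removed, a familiar device for unequal noise variances \cite{zcw}, together with a few coordinate axes. Appendix~B.4 specifies a number $\eta=\eta(\tau,\psi)$, finite grids $G_q\subset\R^q$, and a finite table assigning a dimension label to rounded function values on $G_q$. None of these depends on $n$ or $p$.

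\begin{algorithm}[ht]
\caption{\textbf{MC}}
\begin{algorithmic}[1]
\State \textbf{Input:} sample $\{\x_k\}_{k=1}^n$; bounds $\tau,\psi,\sigma$; error level $\delta$
\State \textbf{Output:} estimated dimension $\hat d$
\State Clip the entries of the first half of the sample to $[-B\sigma,B\sigma]$, with $B=1+\sqrt{8/\eta}$
\State Compute their sample covariance and set its diagonal to zero
\State Let $V_0$ be the span of the $\min\{p,\lceil1/\eta\rceil\}$ leading eigenvectors
\For{$J\subseteq\{1,\dots,p\}$ with $|J|\le2/\eta$}
\State Choose an isometry $U$ from $\R^q$ onto $V_J=V_0+\operatorname{span}\{\e_j:j\in J\}$
\State From the second half, estimate $\Psi_\mu(U\om)$ for $\om\in G_q$ by medians over batches
\State Read the label $\ell(J)$ from the table
\EndFor
\State Find $J$ with $|J|\le1/\eta$ such that $\ell(J\cup J')=\ell(J)$ whenever $|J'|\le1/\eta$
\State \Return $\hat d=\ell(J)$, or $0$ if there is no such $J$
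\end{algorithmic}
\end{algorithm}

\subsection{Properties and Complexity Analysis}

\begin{proposition}[Uniform separation of dimensions]\label{prop:separation}
There is $\kappa=\kappa(\tau,\psi,\sigma)>0$ with the following property. For every $p$, all $\mu\in\M_d(\tau,\psi)$ and $\tilde\mu\in\M_{\tilde d}(\tau,\psi)$ with $d\ne\tilde d$, and all $\nu,\tilde\nu\in\Nmix(\sigma)$,
\[
\sup_{\|\bt\|\le r_\sigma}|\varphi_{\mu*\nu}(\bt)-\varphi_{\tilde\mu*\tilde\nu}(\bt)|\ge\kappa .
\]
\end{proposition}

Our first theorem requires no quantitative bounds.

\begin{theorem}[Identifiability and consistency]\label{thm:ident}
Let $\supp\mu$ be a closed $d$-manifold and let $\nu$ be a source noise.
\begin{enumerate}
\item[(i)] Suppose that $\mu*\nu=\tilde\mu*\tilde\nu$, where $\tilde\mu$ is compactly supported and $\tilde\nu$ is a source noise. Then $\supp\tilde\mu$ has positive $d$-dimensional Hausdorff measure. If it is a closed manifold, its dimension is $d$.
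\item[(ii)] For each $p$ there is one sequence of estimators $\hat d_n$, using only the data, such that almost surely $\hat d_n=d$ for all large $n$, whenever $\mu$ has a density bounded away from zero on its manifold.
\end{enumerate}
\end{theorem}

By (i), $d$ is the least Hausdorff dimension of a compact signal that can explain the data. The next two theorems are the main results.

\begin{theorem}[Linear sample size under unknown mixing]\label{thm:md}
There are $C,c>0$, depending only on $(\tau,\psi,\sigma)$, such that the following holds for all $p$, $d$, $\mu\in\M_d(\tau,\psi)$, $\nu\in\Nmix(\sigma)$ and $0<\delta\le1/3$. If
\[
n\ge C\big(p+\log(1/\delta)\big),
\]
then \textbf{MD} returns $d$ with probability at least $1-\delta$. This remains true if an adversary moves every observation by at most $c$ and replaces up to $cn$ of them arbitrarily.
\end{theorem}

\begin{theorem}[Polynomial time under finite variance]\label{thm:mc}
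There is $C$, depending only on $(\tau,\psi)$, such that the following holds for all $p$, $d$, $\sigma\ge1$, $\mu\in\M_d(\tau,\psi)$, $\nu\in\Nind(\sigma)$ and $0<\delta\le1/3$. If
\[
n\ge C\big(\sigma^4p+\sigma^C\log(p/\delta)\big),
\]
then \textbf{MC} returns $d$ with probability at least $1-\delta$. For fixed $(\tau,\psi,\sigma)$, it uses a number of real arithmetic operations polynomial in $n$ and $p$.
\end{theorem}

In the running time, the table is a fixed finite part of the algorithm. We prove that it exists and do not compute it. The dependence of all constants on the intrinsic dimension enters through $\tau$ and $\psi$.

\section{Evaluation}

\subsection{Setup}

We evaluate the estimators against the best possible procedure. Assume that $\psi$ is small enough to admit the uniform laws on the unit spheres $S^d$ and $S^{d+1}$ for some $d$, and let $p\ge d+2$. For a noise class, let $n^*$ be the least sample size at which some estimator has error probability at most $\delta\le1/3$, uniformly over that class and over $\bigcup_j\M_j(\tau,\psi)$.

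\subsection{Results}

\begin{theorem}[Lower bound]\label{thm:lower}
Even if the noise is known to be $N(0,\sigma^2I_p)$,
\[
n^*\ge\max\Big\{\frac{\sigma^4p}{20},\ \frac{\sigma^2}{2}\log\frac1{4\delta}\Big\}.
\]
\end{theorem}

Consequently, $n^*\asymp p+\log(1/\delta)$ over $\Nmix(\sigma)$ for each fixed $\sigma$. Over $\Nind(\sigma)$ we have $n^*\asymp\sigma^4p$ whenever $p\ge\sigma^C\log(p/\delta)$, with constants independent of $\sigma$. In this regime, unknown and heavy-tailed noise costs only a constant factor more than known Gaussian noise.

The next result shows that the structural assumptions cannot simply be dropped, and that the conclusion cannot be strengthened to recovery of $M$.

\begin{proposition}[Limits of identifiability]\label{prop:examples}
In each case below, there are two models with the same observed law.
\begin{enumerate}
\item[(a)] \emph{Boundary.} A circle with uniform noise in one coordinate, and a noiseless cylinder.
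\item[(b)] \emph{Two-dimensional sources.} A circle with one planar noise source, and a noiseless torus.
\item[(c)] \emph{Rotation-invariant noise.} A sphere $S^2\subset\R^5$ with rotation-invariant noise, and an embedded $S^2\times S^2$ with standard Gaussian noise.
\item[(d)] \emph{Shape.} Uniform laws on two smooth connected closed curves in $\R^3$ that are not translates of each other, each with two-point noise in the third coordinate.
\end{enumerate}
\end{proposition}

The loss in (a) is the largest that a boundary can cause. By Propositions~\ref{prop:hessian} and~\ref{prop:invariant}, compact $C^2$ manifolds with boundary that give the same law under source noises differ in dimension by at most one. Case (c) shows that isotropy cannot replace independence.

\section{Conclusion}

Curvature separates dimension from noise on every closed manifold, at every noise level, provided that the noise is built from independent scalar sources. Under the stated regularity and tail bounds, the necessary and sufficient sample size is linear in the ambient dimension. This gives a global justification for the principle behind \cite{bl}, although it is not a consistency theorem for \textbf{QE} or \textbf{TLS} themselves.

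Two questions remain. The first is to determine how the constants grow with $d$ and $1/\tau$. The second is whether linear sample size can be attained in polynomial time when the mixing matrix is unknown.

\section*{Appendix A: Table of Notation}
\setcounter{table}{0}
\renewcommand{\thetable}{A.\arabic{table}}

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation}&\textbf{Definition}\\
\midrule
$\mu,\nu$&Signal and noise laws; tildes mark a second model.\\
$h_\mu$&Support function of $\supp\mu$.\\
$\varphi_P,\Psi_P$&Characteristic and mixed cumulant functions of $P$.\\
$\Pi_V$&Orthogonal projection onto $V$.\\
$\e_j$&The $j$-th coordinate vector.\\
$r_\sigma$&The frequency radius $1/(8\sigma)$.\\
\bottomrule
\end{tabular}
\end{table}

\section*{Appendix B: Proofs of Theoretical Properties}

\subsection*{B.1. Geometry}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
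By Alexandrov's theorem \cite[Theorem~14.25]{villani}, for almost every $\bth$, all subgradients of $h_\mu$ at $\bth+\bv$ have the form $\y_0+H\bv+o(\|\bv\|)$, where $H=\nabla^2h_\mu(\bth)$. A maximizer $\y_{\bv}\in M$ for $\bth+\bv$ is such a subgradient. Hence the range of $H$ lies in $T$.

If $\y_0$ is not a boundary point, write $\y_{\bv}=\y_0+\bm u+\bm g(\bm u)$, so that $\bm u=H\bv+o(\|\bv\|)$. The first-order condition is
\[
0=\Pi_T\bv+D\bm g(\bm u)^\top(\bth+\bv)=\Pi_T\bv-2Q_{\bth}H\bv+o(\|\bv\|).
\]
Thus $2Q_{\bth}H=\Pi_T$, as claimed.

If $\y_0\in\partial M$, take a boundary chart and let $\bm b_1,\dots,\bm b_{d-1}$ be its $C^1$ coordinate fields parallel to the boundary. Then $(\bth+s\bv)^\top\bm b_i(\y_{s\bv})=0$ for small $s$. If $H\bv=0$, we have $\y_{s\bv}=\y_0+o(s)$, and so $\bv^\top\bm b_i(\y_0)=0$ for all $i$. Therefore $\operatorname{rank}H\ge d-1$.
\end{proof}

We use two standard facts about a closed manifold of reach at least $\tau$ \cite[Theorem~4.18]{federer}, \cite[Proposition~6.1]{nsw}. For $\y,\y'\in M$ and every unit-speed geodesic $\gamma$,
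\begin{equation}\label{eq:reach}
\operatorname{dist}(\y'-\y,T_{\y}M)\le\frac{\|\y'-\y\|^2}{2\tau},
\qquad
\|\gamma(r)-\gamma(0)-r\gamma'(0)\|\le\frac{r^2}{2\tau}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Let $(\y_0,\tilde\y_0)$ maximize $\|\y+\tilde\y\|$ over $M\times\tilde M$, and put $\bth=\y_0+\tilde\y_0$. Expanding $\|\bth+\y-\y_0\|^2\le\|\bth\|^2$, as in \cite[Lemma~3.1]{filn}, gives
\begin{equation}\label{eq:exposed}
\bth^\top(\y-\y_0)\le-\tfrac12\|\y-\y_0\|^2,\qquad \y\in M.
\end{equation}
The same inequality holds on $\tilde M$ at $\tilde\y_0$. Since $\tilde d>d$, there is a unit vector $\w\in T_{\tilde\y_0}\tilde M$ orthogonal to $T_{\y_0}M$. By \eqref{eq:reach} and \eqref{eq:exposed}, $(\bth+\rho\w)^\top(\y-\y_0)\le0$ on $M$ for $|\rho|\le\tau$. Hence $f$ is affine on $I$.

Fix $\rho\in I$, let $\bm z$ maximize $(\bth+\rho\w)^\top\y$ over $\tilde M$, and put $a=\|\bm z-\tilde\y_0\|$. By \eqref{eq:exposed}, $0\le-a^2/2+|\rho|a$, so $a\le\tau/6$. Follow the geodesic from $\tilde\y_0$ in direction $\w$ for time $a$. Its endpoint is within $2a$ of $\bm z$. Projecting onto the normal space at $\bm z$ and using \eqref{eq:reach}, we obtain
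\[
a\operatorname{dist}(\w,T_{\bm z}\tilde M)\le\frac{4a^2+a^2+a^2}{2\tau}\le\frac a2 .
\]
Thus some unit $\bv\in T_{\bm z}\tilde M$ has $\bv^\top\w\ge1/2$. If $a=0$, take $\bv=\w$.

Let $\gamma$ be a geodesic from $\bm z$ with velocity $\bv$. Since $\|\bth+(\rho\pm s)\w\|\le3$, evaluating these two linear functions at $\gamma(\pm r)$ gives, for $r>0$,
\[
\tilde f(\rho+s)+\tilde f(\rho-s)-2\tilde f(\rho)\ge sr-3r^2/\tau .
\]
The choice $r=\tau s/6$ proves \eqref{eq:second}.
\end{proof}

\subsection*{B.2. Invariance in the Plane}

Let $P,\tilde P$ be compactly supported probability measures on $\R^2$. Define
\[
L(s,u)=\int e^{sa+ub}\,dP(a,b),\qquad f(\rho)=\max_{(a,b)\in\supp P}(a+\rho b),
\]
and similarly $\tilde L,\tilde f$. The functions $L,\tilde L$ are entire on $\CC^2$ and positive on $\R^2$. Every derivative of positive order of $\log(L/\tilde L)$ is a single-valued meromorphic function on $\CC^2$. We consider the following condition.

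\begin{quote}
\textbf{(H)} For every $R>0$ there are $m\ge1$ and real unit vectors $\w_1,\dots,\w_m$ such that $\partial_{\w_1}\cdots\partial_{\w_m}\log(L/\tilde L)$ is holomorphic on the open ball of radius $R$ about $0$ in $\CC^2$.
\end{quote}

We first record a one-variable inequality of Julia type.

\begin{lemma}\label{lem:julia}
Let $G(z)=\E e^{zb}$, where $b$ takes values in an interval of length $\lambda$. For every real $x$, counting zeros with multiplicity,
\[
\sum_{G(z)=0}\Big|\re\frac1{x-z}\Big|\le\lambda .
\]
\end{lemma}

\begin{proof}
Reweighting the law by $e^{xb}$ reduces to $x=0$. Translating $b$ does not change the zeros, so assume $b\in[-\lambda,0]$. Then $|G|\le1$ on the right half-plane. For any finitely many zeros $z_j$ in the open right half-plane, division by their Blaschke factors gives
\[
e^{-\lambda s}\le G(s)\le\prod_j\Big|\frac{s-z_j}{s+\bar z_j}\Big|,\qquad s>0 .
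\]
Take logarithms, divide by $s$, and let $s\downarrow0$. This yields $\sum_j\re(1/z_j)\le\lambda/2$. The same argument for $-b$ handles the left half-plane. Imaginary zeros contribute nothing.
\end{proof}

\begin{lemma}\label{lem:plane}
Under \textup{(H)}, $f''=\tilde f''$ almost everywhere.
\end{lemma}

\begin{proof}
\emph{Step 1: the zeros and poles of $L/\tilde L$ are lines.}
Let $Z$ be an irreducible analytic curve along which $L/\tilde L$ has order $k\ne0$. Near a generic point of $Z$, the ratio equals $\zeta^k$ times a nonvanishing holomorphic function, where $Z=\{\zeta=0\}$ and $d\zeta\ne0$. Apply (H) to a ball containing this point. Locally,
\[
\partial_{\w_1}\cdots\partial_{\w_m}\log\frac L{\tilde L}
=k(-1)^{m-1}(m-1)!\,\frac{\prod_i\partial_{\w_i}\zeta}{\zeta^m}
+\frac{\text{holomorphic}}{\zeta^{m-1}} .
\]
The left side is holomorphic, so some $\partial_{\w_i}\zeta$ vanishes on an open piece of $Z$. That piece is parallel to $\w_i$. By irreducibility, $Z$ is a complex line with a real direction.

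Such a line is either $\{s=z\}$ or $\{u=\alpha s+z\}$ with $\alpha\in\R$. In both cases $z\notin\R$, because $L$ and $\tilde L$ are positive on $\R^2$. Write $k(\alpha,z)$ for the order of $L/\tilde L$ along a line of the second type. Only countably many of these orders are nonzero.

\emph{Step 2: lines of slope $\alpha$ are controlled by jumps at $\alpha$.}
Let $\lambda_\alpha=f'(\alpha+)-f'(\alpha-)$, and define $\tilde\lambda_\alpha$ similarly. Since $f,\tilde f$ are convex and Lipschitz,
\begin{equation}\label{eq:jumps}
\sum_\alpha(\lambda_\alpha+\tilde\lambda_\alpha)<\infty .
\end{equation}
For real $s$, the function $z\mapsto L(s,\alpha s+z)/L(s,\alpha s)$ is the Laplace transform of $b$ under the law proportional to $e^{s(a+\alpha b)}dP$. As $s\to+\infty$, this law concentrates on the maximizers of $a+\alpha b$. Their $b$-coordinates lie in $[f'(\alpha-),f'(\alpha+)]$. Along a subsequence, the transforms therefore converge locally uniformly to the transform $G_\alpha$ of a law on that interval.

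If $L$ vanishes to order $j$ along $\{u=\alpha s+z\}$, each of these transforms vanishes to order at least $j$ at $z$, and so does $G_\alpha$. The same holds for $\tilde L$. By Lemma~\ref{lem:julia}, for real $x$ the series
\[
F_\alpha(x)=\sum_z k(\alpha,z)\re\frac1{x-z}
\]
converges absolutely, and the absolute values of its terms sum to at most $\lambda_\alpha+\tilde\lambda_\alpha$.

\emph{Step 3: a representation.}
On $\R^2$, put $\Delta(s,u)=\partial_u\log(L/\tilde L)$. For an entire function $G$ of exponential type, Hadamard's factorization gives the absolutely convergent expansion
\[
\frac{G'(u)}{G(u)}-\frac{G'(u')}{G(u')}=\sum_{G(z)=0}\Big(\frac1{u-z}-\frac1{u'-z}\Big).
\]
Apply this to $L(s,\cdot)$ and $\tilde L(s,\cdot)$ for fixed real $s$. By Step~1, the order of their ratio at a point $u_0$ is the sum of $k(\alpha,z)$ over the finitely many lines with $\alpha s+z=u_0$. Taking real parts and regrouping, which Step~2 and \eqref{eq:jumps} justify, we get
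\begin{equation}\label{eq:representation}
\Delta(s,\rho s)-\Delta(s,\rho's)
=\sum_\alpha\big[F_\alpha((\rho-\alpha)s)-F_\alpha((\rho'-\alpha)s)\big].
\end{equation}
The sum can be restricted to the countable set $\mathcal A=\{\alpha:\lambda_\alpha+\tilde\lambda_\alpha>0\}$.

\emph{Step 4: averaging over scales.}
For $x\ne0$, let
\[
A_R(\alpha,x)=\frac1{\log R}\int_1^R F_\alpha(xs)\frac{ds}s .
\]
Since $F_\alpha$ is bounded, a change of variable shows that $A_R(\alpha,x)-A_R(\alpha,\operatorname{sign}x)\to0$ as $R\to\infty$. By a diagonal argument, choose $R_j\to\infty$ such that $A_{R_j}(\alpha,\pm1)\to c_\alpha^\pm$ for every $\alpha\in\mathcal A$. Then $|c_\alpha^\pm|\le\lambda_\alpha+\tilde\lambda_\alpha$.

For $\rho\notin\mathcal A$, the concentration in Step~2 gives $\Delta(s,\rho s)\to f'(\rho)-\tilde f'(\rho)$ as $s\to\infty$. Average \eqref{eq:representation} in the same way and use dominated convergence. For $\rho'<\rho$ outside $\mathcal A$, this gives
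\[
(f'-\tilde f')(\rho)-(f'-\tilde f')(\rho')=\sum_{\rho'<\alpha<\rho}(c_\alpha^+-c_\alpha^-).
\]
The distributional second derivative of $f-\tilde f$ is therefore a finite atomic measure. Its absolutely continuous part vanishes, which proves the lemma.
\end{proof}

\subsection*{B.3. Identifiability and Separation}

We verify (H) by removing sources one direction at a time. This device comes from the proof of the Darmois--Skitovich theorem \cite{klr}. If $\chi$ is continuous and $\w\perp\bv$, then $\partial_{\w}[\chi(\bv^\top\om)]=0$ in the sense of distributions. Logarithms of characteristic functions are always the continuous branches vanishing at the origin.

\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
Fix $\bth,\w\in\R^p$, and push both models forward by $\x\mapsto(\bth^\top\x,\w^\top\x)$. For real $\om$ near zero,
\[
\log L(i\om)-\log\tilde L(i\om)=\sum_{k=1}^m\pm\chi_k(\bv_k^\top\om),
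\]
where the $\chi_k$ are the log characteristic functions of the sources of both models, and $\bv_k\in\R^2$. Choose unit vectors $\w_k\perp\bv_k$. The operator $\partial_{\w_1}\cdots\partial_{\w_m}$ annihilates the right side. By analytic continuation it annihilates $\log(L/\tilde L)$ on $\CC^2$, so (H) holds.

Lemma~\ref{lem:plane} shows that $h_\mu$ and $h_{\tilde\mu}$ have equal second derivatives almost everywhere along every line. By Fubini's theorem, $\w^\top(\nabla^2h_\mu-\nabla^2h_{\tilde\mu})\w=0$ almost everywhere for each fixed $\w$. Take $\w=\e_i+\e_j$ for all $i,j$.
\end{proof}

\begin{lemma}\label{lem:sequence}
Let $\mu_n\in\M_{d_n}(\tau,\psi)$ and $\tilde\mu_n\in\M_{\tilde d_n}(\tau,\psi)$ be laws on $\R^{p_n}$, with $d_n\ne\tilde d_n$. Suppose that the noises $\nu_n,\tilde\nu_n$ either
\begin{enumerate}
\item[(a)] all belong to $\Nmix(\sigma)$, or
\item[(b)] are source noises with a bounded number of sources.
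\end{enumerate}
Then there is no $r>0$ such that $\varphi_{\mu_n*\nu_n}$ and $\varphi_{\tilde\mu_n*\tilde\nu_n}$ are nonzero on $\|\bt\|\le r$ and their ratio tends to $1$ uniformly there.
\end{lemma}

\begin{proof}
Suppose that such an $r$ exists. We may assume $d_n<\tilde d_n$. Project both models to the plane using the vectors from Proposition~\ref{prop:witness}. The projected signals $P_n,\tilde P_n$ lie in $[-2,2]\times[-1,1]$, so along a subsequence they converge weakly to laws $P,\tilde P$.

We claim that $f_n(\rho)\to f(\rho)$ for $|\rho|\le1$. Weak convergence gives $f\le\liminf f_n$. Conversely, for every $s>0$,
\[
P_n\{a+\rho b\ge f_n(\rho)-3s\}\ge\psi(s).
\]
The portmanteau theorem then gives $f\ge\limsup f_n$. Similarly $\tilde f_n\to\tilde f$. Hence $f$ is affine on $I$ and $\tilde f$ satisfies \eqref{eq:second}. In particular, $f''=0$ and $\tilde f''\ge\tau/12$ almost everywhere on $I$. To contradict Lemma~\ref{lem:plane}, it remains to verify (H).

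On a fixed real disk about zero, we have uniformly
\begin{equation}\label{eq:logs}
\log L_n(i\om)-\log\tilde L_n(i\om)+\sum_k\pm\chi_{nk}(\bv_{nk}^\top\om)\longrightarrow0 .
\end{equation}
Here the sum lists the projected sources of both models. Take the radius of the disk at most $1/6$, so that the first two terms converge uniformly to $\log L(i\om)-\log\tilde L(i\om)$.

In case (a), $\sum_k\|\bv_{nk}\|^2\le10\sigma^2$. Order the vectors by decreasing norm, padding with zeros, so that $\|\bv_{nk}\|^2\le10\sigma^2/k$. For a source $\xi$ and complex $|z|\le1/2$,
\[
|\E e^{iz\xi}-1|\le|z|^2(\E e^{|\xi|}-1)\le2|z|^2 .
\]
Thus $\chi_{nk}$ extends holomorphically to $|z|<1/2$, with $|\chi_{nk}(z)|\le4|z|^2$. Given $R$, fix an integer $m\ge40\sigma^2R^2$. The remainder
\[
H_n(\om)=\sum_{k>m}\pm\chi_{nk}(\bv_{nk}^\top\om)
\]
is holomorphic on the complex ball of radius $R$, and is bounded there by $40\sigma^2R^2$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $H$. In case (b), let $m$ bound the total number of sources, and put $H_n=H=0$.

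For $k\le m$, choose unit vectors $\w_{nk}\perp\bv_{nk}$, and pass to a subsequence with $\w_{nk}\to\w_k$. Apply $\partial_{\w_{n1}}\cdots\partial_{\w_{nm}}$ to \eqref{eq:logs}. The first $m$ source terms disappear. Passing to the limit in distributions gives
\[
\partial_{\w_1}\cdots\partial_{\w_m}\big[\log L(i\om)-\log\tilde L(i\om)+H(\om)\big]=0
\]
on the real disk. Analytic continuation extends this identity to the complex ball of radius $R$. Since $R$ was arbitrary, (H) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
The sources satisfy $\E\xi_k^2\le4$. Hence, for $\|\bt\|\le r_\sigma$,
\[
|\varphi_{\mu*\nu}(\bt)-1|\le\|\bt\|+2\sigma^2\|\bt\|^2\le\tfrac14 .
\]
A sequence of pairs whose separation tends to zero would contradict Lemma~\ref{lem:sequence}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
(i) By Propositions~\ref{prop:hessian} and~\ref{prop:invariant}, $\nabla^2h_{\tilde\mu}$ has rank $d$ almost everywhere. This proves the assertion for closed manifolds.

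In general, Fubini's theorem gives a translate of a coordinate $d$-plane along which $\nabla h_{\tilde\mu}$ has injective derivative on a set of positive $d$-dimensional measure. That set is a countable union of pieces on each of which
\[
\|\nabla h_{\tilde\mu}(\bth)-\nabla h_{\tilde\mu}(\bth')\|\ge c\|\bth-\bth'\|
\]
for some $c>0$. One piece has positive outer measure. Since the gradients belong to $\supp\tilde\mu$, this piece is a Lipschitz image of a subset of $\supp\tilde\mu$. The assertion follows.

(ii) We use the enumeration argument of Dembo and Peres \cite{dp}. Let $\mathcal C_{j,m}$ consist of the laws $\mu'*\nu'$ such that $\nu'$ has at most $m$ sources and, after scaling by $1/m$, $\mu'$ belongs to $\M_j(1/m,\psi_m)$, where $\psi_m(r)=\min(r,1)^p/m$. The true law belongs to some $\mathcal C_{d,m}$.

Measure distances between laws by the $L^2$ distance of their characteristic functions under the standard Gaussian measure. This metrizes weak convergence, which implies locally uniform convergence of characteristic functions. After a common rescaling, Lemma~\ref{lem:sequence}(b) shows that the true law has positive distance from each $\mathcal C_{j,m}$ with $j\ne d$.

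The distance between the empirical and true laws has mean at most $n^{-1/2}$. By the bounded differences inequality and the Borel--Cantelli lemma, it is almost surely below $n^{-1/4}$ for all large $n$. Enumerate the classes, and let $\hat d_n$ be the index $j$ of the first class within $n^{-1/4}$ of the empirical law, or $0$ if there is none. Eventually a fixed class containing the true law qualifies, and none of the finitely many earlier classes with $j\ne d$ does.
\end{proof}

\subsection*{B.4. Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:md}]
For the uncorrupted sample, let $D_n=\sup_{\|\bt\|\le r_\sigma}|\hat\varphi(\bt)-\varphi_{\mu*\nu}(\bt)|$. We have $\E\|\x\|^2\le1+4\sigma^2p$. Symmetrization and the contraction inequality \cite{wainwright}, applied to the $1$-Lipschitz functions $\sin$ and $\cos-1$, give
\[
\E D_n\le Cr_\sigma\sqrt{\E\|\x\|^2/n}\le C\sqrt{p/n}.
\]
Changing one observation changes $D_n$ by at most $2/n$. By bounded differences, $D_n\le\kappa/4$ with probability at least $1-\delta$ once $n\ge C\kappa^{-2}(p+\log(1/\delta))$.

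The adversary changes $\hat\varphi$ by at most $3c$ on this ball. With $c=\kappa/16$, the score of the true dimension is less than $\kappa/2$. By Proposition~\ref{prop:separation}, every other score exceeds $\kappa/2$.
\end{proof}

For Theorem~\ref{thm:mc}, write $\y^\circ=\y-\E\y$. Then $\|\y^\circ\|\le2$ and $\E\|\y^\circ\|^2\le1$, and centering does not change $\Psi_\mu$. For complex $\|\bt\|\le1/2$,
\begin{equation}\label{eq:centered}
|\E e^{i\bt^\top\y^\circ}-1|\le\E|\bt^\top\y^\circ|^2\le\|\bt\|^2 .
\end{equation}
Hence $\Psi_\mu$ is holomorphic and bounded by $1$ on $\|\bt\|<1/2$. By Cauchy's estimate, it is Lipschitz on $\|\bt\|\le1/4$ with an absolute constant.

Given $0<\eta\le1$, say that a subspace $V$ \emph{captures} $\mu$ if
\[
\Var(\bv^\top\y)\le4\eta\ \text{ for all unit }\bv\perp V,
\qquad
\e_j\in V\ \text{ whenever }\Var(y_j)>\eta .
\]
Every larger subspace then captures $\mu$ as well. For real $\|\bt\|\le1/8$,
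\begin{equation}\label{eq:capture}
|\Psi_\mu(\bt)-\Psi_\mu(\Pi_V\bt)|\le C\sqrt\eta .
\end{equation}
Indeed, the characteristic function of $\y^\circ$ changes by at most $\sqrt\eta$. The marginal terms with $\Var(y_j)>\eta$ do not change, and by \eqref{eq:centered} the other centered marginal terms sum to $O(\eta)$ at both arguments.

Let $\mathcal F_d^q$ be the family of functions $\om\mapsto\Psi_\mu(U\om)$, where $p$ is arbitrary, $\mu\in\M_d(\tau,\psi)$, and $U:\R^q\to\R^p$ is a linear isometry whose range captures $\mu$.

\begin{lemma}\label{lem:poly}
There are $\eta,c>0$ and an integer $k$, depending only on $(\tau,\psi)$, such that for all $q$, $d\ne\tilde d$, $F\in\mathcal F_d^q$ and $\tilde F\in\mathcal F_{\tilde d}^q$,
\[
\sup_{\om\in\R^q,\ \|\om\|\le r}|F(\om)-\tilde F(\om)|\ge cr^k,\qquad 0<r\le\tfrac18 .
\]
\end{lemma}

\begin{proof}
Embed the two ambient spaces isometrically in a common space so that the two copies of $\R^q$ coincide. Let $\Pi,\tilde\Pi$ be the projections onto these ambient spaces. Let $\y^*$ have independent coordinates with the same marginals as $\y^\circ$, in its own coordinate system, and define $\tilde\y^*$ similarly. With all four vectors independent, consider
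\[
(\y^\circ+\tilde\y^*)/2\qquad\text{and}\qquad(\tilde\y^\circ+\y^*)/2 .
\]
Their signals belong to $\M_d(\tau/2,\psi)$ and $\M_{\tilde d}(\tau/2,\psi)$, and their noises belong to $\Nmix(1)$. The difference of their log characteristic functions is
\[
\Psi_\mu(\Pi\bt/2)-\Psi_{\tilde\mu}(\tilde\Pi\bt/2).
\]
The exponential is $1$-Lipschitz on the left half-plane. By Proposition~\ref{prop:separation}, this difference therefore has modulus at least $\kappa_0=\kappa(\tau/2,\psi,1)$ at some $\|\bt\|\le1/8$. Choose $\eta$ so that the bound in \eqref{eq:capture} is at most $\kappa_0/4$. We obtain $\|\om\|\le1/16$ with $|F(\om)-\tilde F(\om)|\ge\kappa_0/2$.

The function $W(z)=F(z\om)-\tilde F(z\om)$ is holomorphic and bounded by $2$ on $|z|<8$, and $W(0)=0$. Its $j$-th Taylor coefficient is at most $2\cdot8^{-j}$ in modulus. Choose $k\ge1$ with $\sum_{j>k}2\cdot8^{-j}\le\kappa_0/4$. One of the first $k$ coefficients then has modulus at least $\kappa_0/(4k)$. Equivalence of norms on polynomials of degree at most $k$ gives
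\[
\sup_{z\in[-r,r]}|W(z)|\ge c_1r^k-r^{k+1}.
\]
This proves the claim for $r\le c_1/2$. Larger $r$ follow by monotonicity after reducing $c$.
\end{proof}

We can now specify the table. Put $\gamma=cr_\sigma^k$. For each $q\le3/\eta+1$, the Lipschitz bound gives a grid $G_q$ in the ball of radius $r_\sigma$, with at most $(C/\gamma)^q$ points, on which families with different $d$ are $\gamma/2$ apart in the maximum norm. Round a vector of values on $G_q$ to a fixed lattice, with error at most $\gamma/16$ in each entry. Give it label $j$ if the rounded vector is within $\gamma/8$ of a member of $\mathcal F_j^q$, and label $0$ otherwise. Labels are unique, and only finitely many lattice vectors have nonzero labels. Any vector within $\gamma/16$ of a member of $\mathcal F_d^q$ receives label $d$.

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
\emph{Step 1: one candidate subspace captures the signal.}
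Let $\Gamma=\Cov(\y)$ and $J_*=\{j:\Gamma_{jj}>\eta\}$. Since $\operatorname{tr}\Gamma\le1$, we have $|J_*|\le1/\eta$. Let $\bm z$ be the clipped observation, and put $\beta=(B-1)^{-2}=\eta/8$.

The conditional mean of $z_j$ is a Lipschitz function of $y_j$. Its derivative at almost every $s\in[-1,1]$ is $\mathbb P(|s+\varepsilon_j|<B\sigma)$, which lies in $[1-\beta,1]$ by Chebyshev's inequality. Hence
\[
\E(\bm z\mid\y)=\text{constant}+\y+\bm b(\y),\qquad\|\bm b(\y)\|\le\beta .
\]
The coordinates of $\bm z$ are independent given $\y$. Thus $\Cov(\bm z)$ is within $3\beta$ in operator norm of $\Gamma$ plus a diagonal matrix.

By Hoeffding's lemma, applied conditionally, $\bm z-\E\bm z$ is sub-Gaussian with parameter $CB\sigma$. The standard covariance bound \cite[Theorem~6.5]{wainwright} gives, with probability at least $1-\delta/2$, an operator-norm error at most
\[
CB^2\sigma^2(\sqrt a+a),\qquad a=\frac{p+\log(1/\delta)}n .
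\]
Under the assumed sample size this is at most $\beta$.

Let $O$ be $\Gamma$ with its diagonal removed, and let $\hat O$ be the matrix used by \textbf{MC}. Removing the diagonal at most doubles the operator norm, so $\|\hat O-O\|_{\rm op}\le8\beta=\eta$. Since $O\preceq\Gamma$, every eigenvalue of $O$ after the first $\lceil1/\eta\rceil$ is at most $\eta$. By Weyl's inequality, each unit $\bv\perp V_{J_*}$ satisfies $\bv^\top\hat O\bv\le2\eta$. Therefore
\[
\bv^\top\Gamma\bv=\bv^\top O\bv+\sum_{j\notin J_*}\Gamma_{jj}v_j^2\le4\eta ,
\]
and $V_{J_*}$ captures $\mu$.

\emph{Step 2: estimating $\Psi_\mu$ at one frequency has no cost in $p$.}
Fix $\|\bt\|\le r_\sigma$ and a batch of size $N$. Write $\varphi=\varphi_{\mu*\nu}$. The numbers $\varphi(\bt)$ and $\varphi(t_j\e_j)$ are all within $1/4$ of $1$. Let $a_0$ and $a_j$ be the relative errors of their empirical versions. Then
\[
\E|a_0|^2\le\frac CN,\qquad
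\E\sum_{j=1}^p|a_j|^2\le\frac CN\sum_{j=1}^pt_j^2\Var(x_j)\le\frac CN .
\]
Moreover, $\sum_{j\ge1}a_j$ is an average of $N$ independent copies of the centered variable
\[
Z=\sum_{j=1}^p\Big(\frac{e^{it_jx_j}}{\varphi(t_j\e_j)}-1\Big).
\]
Conditional independence gives $\Var(Z\mid\y)\le C\sigma^2\|\bt\|^2$. The conditional mean is $2\|\bt\|$-Lipschitz in $\y$. Hence $\Var Z\le C$.

By Markov's inequality, with probability at least $3/4$ we have $|a_0|+|\sum_{j\ge1}a_j|\le CN^{-1/2}$ and $\sum_{j\ge1}|a_j|^2\le C/N$. On this event, for $N$ above an absolute constant, the plug-in estimate of $\Psi_\mu(\bt)$ with principal logarithms has error
\[
\log(1+a_0)-\sum_{j=1}^p\log(1+a_j)=O(N^{-1/2}).
\]
An undefined estimate may be replaced by zero.

\emph{Step 3: all labels that matter are correct.}
Condition on the first half of the sample. The algorithm uses at most $(2p\sigma)^C$ frequencies. Take batches of size $C\gamma^{-2}$, and take medians of the real and imaginary parts over $C\log(p\sigma/\delta)$ batches. Hoeffding's inequality and a union bound make all errors at most $\gamma/16$ with probability at least $1-\delta/2$. This uses at most $C\sigma^{2k+1}\log(p/\delta)$ observations.

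On the two good events, $\ell(J)=d$ for every candidate $J\supseteq J_*$. Thus $J_*$ passes the final test, and any $J$ that passes has $\ell(J)=\ell(J\cup J_*)=d$. There are at most $(p+1)^{2/\eta}$ candidate subspaces, each with a grid of fixed size, which gives the running time.
\end{proof}

\subsection*{B.5. Lower Bounds and Counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\y,\y'$ be independent and uniform on either of the two spheres. Let $\mathsf P$ be the law of the whole sample after one Haar-random rotation of that sphere in $\R^p$, and let $\mathsf P_0=N(0,\sigma^2I_p)^{\otimes n}$. For independent rotations $U,U'$, put $S=(U\y)^\top U'\y'$. Given the rotations, $S$ has mean zero, and $|S|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and Jensen's inequality,
\[
1+\chi^2(\mathsf P,\mathsf P_0)
=\E_{U,U'}\big[\E_{\y,\y'}e^{S/\sigma^2}\big]^n
\le\E e^{nS^2/\sigma^4}.
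\]
The variable $S$ is distributed as one coordinate of a uniform unit vector in $\R^p$. Its even moments are at most those of $N(0,1/p)$. If $n\le\sigma^4p/20$, the last expectation is therefore at most $0.9^{-1/2}$, and the total variation distance from $\mathsf P$ to $\mathsf P_0$ is below $1/8$. The two sphere mixtures are then within $1/4$ of each other. Every estimator has worst-case error at least $3/8>\delta$.

For the second bound, fix the two spheres. By convexity, the Kullback--Leibler divergence between single observations is at most $2/\sigma^2$. The Bretagnolle--Huber inequality \cite[Theorem~2.2]{tsybakov} gives worst-case error at least $\frac14e^{-2n/\sigma^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (a), add to a uniform circle an independent uniform variable in an orthogonal direction. For (b), add an independent uniform circle in an orthogonal plane.

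(c) Let $\bm u,\bv\in S^2$ be independent. Take $\bm u$ uniform, and let $\bv$ have density $1+\rho v_1$ relative to the uniform law, where $\rho=1/2$. The vector
\[
\tilde\y=\big((1+\rho v_1)\bm u,\ \rho v_2,\ \rho v_3\big)\in\R^5
\]
has a smooth positive density on an embedded $S^2\times S^2$. Put $a=\|\bt_{1:3}\|$ and $\sinc a=\sin(a)/a$. With expectations now under uniform $\bv$, its characteristic function is
\begin{align*}
\frac1a\E\big[\sin(a+\rho av_1)e^{i\rho(t_4v_2+t_5v_3)}\big]
&=\sinc(a)\,\E e^{i\rho(av_1+t_4v_2+t_5v_3)}\\
&=\sinc(a)\sinc(\rho\|\bt\|).
\end{align*}
The first equality uses the symmetry $v_1\mapsto-v_1$. The factor $\sinc(a)$ is the characteristic function of $(\bm u,0,0)$. It remains to show that $\sinc(\rho\|\bt\|)e^{-\|\bt\|^2/2}$ is a characteristic function on $\R^5$.

A uniform point $\w\in S^4$ has characteristic function $\Omega(\|\bt\|)$, where $\Omega(s)=3(\sin s-s\cos s)/s^3$. Since $\sinc s=\Omega(s)+s\Omega'(s)/3$, the required inverse Fourier transform is
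\[
(2\pi)^{-5/2}e^{-\|\x\|^2/2}\Big(1+\frac\rho3\partial_\rho\Big)
\Big[e^{-\rho^2/2}\,\E\cosh(\rho\,\x^\top\w)\Big].
\]
This function is rotation invariant and integrates to one. It is positive because the expectation is nondecreasing in $\rho$ and $\rho^2<3$.

(d) Take smooth simple closed curves $C_1,C_2\subset\R^2$ whose intersection is a straight segment with the origin in its interior. Orient them to agree on this segment. Lift one turn of $C_1$, starting from the origin, to a smooth arc $\mathsf a$ in $\R^3$ whose height increases from $0$ to $2$. Lift $C_2$ to an arc $\mathsf b$ whose height decreases from $0$ to $-3$. Let the heights change only away from the common segment.

Concatenate vertical translates of these arcs according to the words $\mathsf{aaabb}$ and $\mathsf{aabab}$. The successive starting heights are
\[
0,2,4,6,3\qquad\text{and}\qquad0,2,4,1,3 .
\]
Both paths close up smoothly. They are embedded, since the heights within each list are distinct. They have equal lengths, and their vertical extents are $6$ and $4$.

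Identify $\mathsf a,\mathsf b$ with their length measures, and let $z$ denote upward translation by one. Up to a common normalization, the uniform laws are
\[
\mu=(1+z^2+z^4)\mathsf a+(z^3+z^6)\mathsf b,\qquad
\tilde\mu=(1+z+z^2)\mathsf a+(z^3+z^4)\mathsf b .
\]
Multiplying out gives $(1+z)\mu=(1+z^3)\tilde\mu$. Thus noise uniform on $\{\bm0,\e_3\}$ for the first curve, and on $\{\bm0,3\e_3\}$ for the second, produces the same law.
\end{proof}

\begin{thebibliography}{99}

\bibitem{fo} K. Fukunaga, D. R. Olsen, An algorithm for finding intrinsic dimensionality of data, IEEE Trans. Comput. C-20 (1971).

\bibitem{lb} E. Levina, P. J. Bickel, Maximum likelihood estimation of intrinsic dimension, Adv. Neural Inf. Process. Syst. 17 (2004).

\bibitem{facco} E. Facco, M. d'Errico, A. Rodriguez, A. Laio, Estimating the intrinsic dimension of datasets by a minimal neighborhood information, Sci. Rep. 7 (2017).

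\bibitem{go} A. C. Gilbert, K. O'Neill, CA-PCA: manifold dimension estimation, adapted for curvature, SIAM J. Math. Data Sci. 7 (2025).

\bibitem{bl} Z. Bi, P. Lafaye de Micheaux, Manifold dimension estimation via local graph structure, arXiv:2510.15141.

\bibitem{krw} J. Kim, A. Rinaldo, L. Wasserman, Minimax rates for estimating the dimension of a manifold, J. Comput. Geom. 10 (2019).

\bibitem{lmr} A. V. Little, M. Maggioni, L. Rosasco, Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature, Appl. Comput. Harmon. Anal. 43 (2017).

\bibitem{lon} U. Lim, H. Oberhauser, V. Nanda, Tangent space and dimension estimation with the Wasserstein distance, arXiv:2110.06357.

\bibitem{cly} J. Chen, R. Li, Z. Yao, Estimation of Riemannian quantities from noisy data via density derivatives, arXiv:2603.27171.

\bibitem{choi} U J. Choi, Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation, arXiv:2609.21311.

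\bibitem{genovese} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Manifold estimation and singular deconvolution under Hausdorff loss, Ann. Statist. 40 (2012).

\bibitem{filn} C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan, Fitting a manifold to data in the presence of large noise, arXiv:2312.10598.

\bibitem{gll} \'E. Gassiat, S. Le Corff, L. Leh\'ericy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist. 50 (2022).

\bibitem{cgl} J. Capitao-Miniconi, \'E. Gassiat, L. Leh\'ericy, Support and distribution inference from noisy data, arXiv:2304.09452.

\bibitem{hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

\bibitem{zcw} A. R. Zhang, T. T. Cai, Y. Wu, Heteroskedastic PCA: algorithm, optimality, and applications, Ann. Statist. 50 (2022).

\bibitem{villani} C. Villani, Optimal Transport: Old and New, Springer, 2009.

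\bibitem{federer} H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959).

\bibitem{nsw} P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008).

\bibitem{klr} A. M. Kagan, Yu. V. Linnik, C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, 1973.

\bibitem{dp} A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994).

\bibitem{wainwright} M. J. Wainwright, High-Dimensional Statistics: A Non-Asymptotic Viewpoint, Cambridge University Press, 2019.

\bibitem{tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

\end{thebibliography}

\end{document}
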